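# Lower Bounds for the Simultaneous Projections Method with Adaptive Relaxation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast the simultaneous projections method can be made by choosing its relaxation parameters adaptively. We allow every deterministic rule that computes a real parameter from the iterates, averaged projections and residual values seen so far, without evaluations at trial points. For linear equations in $n$ unknowns, one such rule terminates in $2n$ steps and never increases the residual. For linear inequalities we prove that every rule that never increases the residual needs $2^{n-1}$ steps to halve the error on some system whose condition number satisfies $\log\kappa=O(n^3)$. In fixed dimension, every rule that keeps the error within a fixed multiple of its initial value needs at least order $(\log\kappa/\log\log\kappa)^{n-1}$ steps in the worst case. For projections on two blocks of inequalities no stability assumption is needed: every rule with parameters of absolute value at most $2^{2^n}$ needs $n^{(1-o(1))\log_2 n}$ steps to divide the error by six on some system with $\log\kappa=O(n^5)$. Hence no rule of this kind makes gradient descent polynomial in the dimension and the number of accurate digits. The number of inequalities in our systems is at most $O(n)$ times the number of steps.

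## 1. INTRODUCTION

Cimmino's method [4] moves the current point towards an average of its projections on the constraints. Censor and Elfving [3] extended it to linear inequalities. De Pierro and Iusem [5] proved convergence to a weighted least squares solution, for consistent and inconsistent systems, when the relaxation parameters stay in a compact subset of $(0,2)$. Their proof rests on two monotonicity properties: neither the residual nor the distance to a solution increases. They ended with a conjecture about a scheme whose parameter depends on the iterate and may exceed 2.

The purpose of such parameters is speed. We study here, for all schemes at once, how much speed they can provide. For equations they remove the effect of conditioning altogether (Proposition 1). For inequalities the ellipsoid method, fed with the same averaged projections and residuals, halves an error bound in $O(n^2\log\kappa)$ sweeps, where $\kappa$ is the condition number [11]. One might therefore hope for a relaxation rule that is polynomial in $n$ and $\log\kappa$.

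Earlier lower bounds do not exclude this. Goffin [6] and Telgen [13] gave exponential examples for the classical sequential relaxation method. For gradient descent, of which the simultaneous method is an instance, the silver schedule [1] is now known to be optimal among predetermined schedules [10, 14, 8], but adaptive rules can beat it [15]. The information bounds of Nemirovsky and Yudin [11] do cover adaptive rules. They also cover cutting plane methods, so they cannot exceed $O(n\log\kappa)$.

We prove that no deterministic rule without trial evaluations is polynomial, in two settings. Theorem 1 treats projections on half spaces, for rules that retain a weak form of either monotonicity property of [5]. Theorem 2 treats projections on two blocks of inequalities and assumes no monotonicity, only a doubly exponential bound on the parameters. In both theorems the solution is the origin, and the rule may be told so. The difficulty is to reach the solution along the directions that the method offers.

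We build each system while the rule runs, as in [11], and in Section 5 we smooth a maximum of simple functions, as in [7]. The picture of a long step followed by a recursive repair of the faster scales appears in the algorithm of Kelner et al. [9]. Our task is to show that no rule can avoid such a recursion.

## 2. THE ALGORITHM

Let $C_1,\dots,C_r\subset\mathbb R^n$ be nonempty polyhedra, with orthogonal projections $P_i$ and weights $\lambda_i>0$ of sum 1. In Sections 3 and 4 they are half spaces. Put
$$P=\sum_i\lambda_iP_i,\qquad f(x)=\sum_i\lambda_i\|P_ix-x\|^2 ,$$
where $\|\cdot\|$ is the Euclidean norm. The residual $f$ is convex, and $\nabla f=2(I-P)$.

**ALGORITHM.** Given $x^0$, define
$$x^{k+1}=x^k+\alpha_k(Px^k-x^k). \tag{1}$$

A *rule* is any map that assigns a real number $\alpha_k$ to the list $(x^l,Px^l,f(x^l))_{l\le k}$. It may use unlimited memory and computation, and may depend on $n$ and on a bound for the condition number. All predetermined schedules are rules, and so are the formulas of Pierra [12] and of Barzilai and Borwein [2]. A line search that evaluates $f$ away from the iterates is not a rule.

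Let $x^*$ be the minimizer of $f$ nearest to $x^0$. When the minimizer is unique, the *condition number* is the least $\kappa$ such that
$$f(x)-f(x^*)\ge\kappa^{-1}\|x-x^*\|^2\quad\text{for all }x.$$
For $B\ge1$ we call $x^0,\dots,x^T$

- *$B$-stable in value* if $f(x^k)-f(x^*)\le B\,[f(x^0)-f(x^*)]$ for all $k\le T$;
- *$B$-stable in norm* if $\|x^k-x^*\|\le B\|x^0-x^*\|$ for all $k\le T$.

Parameters in $(0,2)$ give both properties with $B=1$ [5, Lemmas 4 and 6]. For comparison we record a standard fact about equations.

**PROPOSITION 1.** *If the $C_i$ are hyperplanes, some rule reaches $x^*$ within $2n$ steps and is $1$-stable in both senses.*

*Proof.* Here $g^k=x^k-Px^k=H(x^k-x^*)$, with $0\preceq H\preceq I$. Use $\alpha_k=1$ until $g^0,\dots,g^s$ are linearly dependent, so that $s\le n$. The dependence reveals the eigenvalues $h_1>\dots>h_s>0$ present in $x^0-x^*$. Then use $1/h_1,\dots,1/h_s$. Every step multiplies each surviving eigencomponent by a number in $[0,1]$, and none survives at the end. ∎

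## 3. AUXILIARY RESULTS

In this section and the next, fix integers $n,K\ge2$ and put
$$N=K^{n-1},\quad \nu=\frac1{8nN},\quad \gamma=\nu^5,\quad\theta=\nu^6,\quad \rho_i=\theta^{(n-i)K},\quad \zeta=\frac{\rho_0}N .$$
Write $|w|_i=\max_{j\ge i}|w_j|$. We use coordinates $w_i=\sigma_ix_i$ and a box $\Omega=\{w:|w_i|\le W_i\text{ for all }i\}$. The numbers $\sigma_1\ge\dots\ge\sigma_n=1$ and $W_1\ge\dots\ge W_n\ge1$ will be chosen so that
$$\sigma_i^2\ge4\zeta^{-2}W_iW_j\,\sigma_j^2\qquad(i<j). \tag{2}$$

For $u>0$ consider the quadratic B-spline
$$\beta_u(s)=\tfrac12\left[(s+u)_+^2-3s_+^2+3(s-u)_+^2-(s-2u)_+^2\right].$$
It vanishes outside $[-u,2u]$. Its derivative is 2-Lipschitz, with $|\beta_u'|\le u=\beta_u'(0)$.

A *ridge of type $i$*, for $1\le i<n$, is a function $\nu^2\beta_u(\langle c,w-z\rangle)$ with $z\in\Omega$, $0<u\le\rho_i$, $c\in[-1,1]^n$, and $c_j=0$ for $j<i$. We call $F$ *admissible* if it is $\frac12\|w\|^2$ plus at most $nN$ ridges. For such $F$, let $D_i(w)$ be $w_i$ plus the $i$th partial derivative of the sum of the ridges of type $i$.

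**LEMMA 1.** *If $F$ is admissible, the gradient of $F-\frac12\|w\|^2$ is $\frac12$-Lipschitz, and*
$$|\partial_jF(w)-w_j|\le1,\qquad |\partial_iF(w)-D_i(w)|\le\rho_{i-1},\qquad |D_i(w)-D_i(w')|\le2|w-w'|_i .$$

*Proof.* The partial derivatives of a ridge of type $i$ are bounded by $\nu^2\rho_i$ and are $2n\nu^2$-Lipschitz for $|\cdot|_i$. Its gradient is $2n\nu^2$-Lipschitz for the Euclidean norm. Only ridges of type less than $i$ contribute to $\partial_iF-D_i$. Sum over the ridges and use $2n^2N\nu^2\le\frac12$. ∎

The next lemma realizes every admissible function by an inconsistent system. Put $S=2\sum_i\sigma_i^2$ and $V=4nW_1^2$. These numbers do not depend on the ridges.

**LEMMA 2.** *If $F$ is admissible, then $f(x)=(2F(w)+V)/S$ is the residual of a weighted system of $O(nN)$ linear inequalities.*

*Proof.* We have
$$2\beta_u(s)=(s+u)_+^2+3(-s)_+^2+3(s-u)_+^2+(2u-s)_+^2-\left[3s^2+(s-2u)^2\right].$$
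So $2F+V$ is a sum of squared positive parts of affine functions, plus the quadratic
$$q(w)=\|w\|^2+V-\nu^2\sum\left[3s^2+(s-2u)^2\right],$$
where the sum is over the ridges and $s=\langle c,w-z\rangle$.

Both $|s|$ and $|s-2u|$ are at most $\sqrt n\|w\|+2nW_1$. Each bracket is therefore at most $8n(\|w\|^2+V)$, and $q\ge\frac12(\|w\|^2+V)$. Hence $q=\ell_1^2+\dots+\ell_n^2+b^2$, with nonconstant affine $\ell_j$ and a constant $b$. Using
$$\ell_1^2+b^2=\tfrac12(\ell_1+b)^2+\tfrac12(\ell_1-b)^2,\qquad \ell^2=\ell_+^2+(-\ell)_+^2,$$
we obtain $2F+V=\sum_j(\langle a^j,x\rangle-b_j)_+^2$ with $O(nN)$ terms and $a^j\ne0$.

The $j$th term is $\|a^j\|^2$ times the squared distance to a half space. The terms outside $q$ contribute $8\nu^2\sum\|\nabla_xs\|^2$ to $\sum_j\|a^j\|^2$. The terms from $q$ contribute twice the trace of its quadratic part in $x$, which is $S-8\nu^2\sum\|\nabla_xs\|^2$. So the weights $\lambda_j=\|a^j\|^2/S$ have sum 1. ∎

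**LEMMA 3.** *Let $z\in\Omega$ and $0<d\le\rho_i$. Given at most $N$ points $z'$ with $|z-z'|_i\ge d$, some ridge of type $i$ vanishes near all of them and has $i$th partial derivative at least $2\gamma d$ at $z$.*

*Proof.* Choose $c_i,\dots,c_n$ independently and uniformly in $[-1,1]$. For any $v$, the probability that $|\langle c,v\rangle|<\nu|v|_i$ is at most $\nu$. Since $(N+1)\nu<1$, some $c$ satisfies $|c_i|\ge\nu$ and $|\langle c,z'-z\rangle|\ge\nu d$ for all the points $z'$. Change its sign if necessary so that $c_i>0$, and take $u=\nu d/3$. The partial derivative at $z$ is $\nu^2uc_i\ge\nu^4d/3\ge2\gamma d$. ∎

## 4. LOWER BOUNDS FOR STABLE RULES

Fix a rule. Start with $F=\frac12\|w\|^2$ and $x^0=w^0=(0,\dots,0,1)$. Put $w^{-1}=0$ and
$$d_i(k)=\min_{-1\le l<k}|w^k-w^l|_i .$$

For $k=0,\dots,N-1$, and as long as $w^k\in\Omega$, proceed as follows. For each $i<n$ let $d=\min\{d_i(k),\rho_i\}$. If $|D_i(w^k)|<\gamma d$, add to $F$ the ridge of Lemma 3 for $z=w^k$ and the points $w^{-1},\dots,w^{k-1}$. Then give the rule the values of $f$ and $P$ at $x^k$ determined by Lemma 2, and let it compute $x^{k+1}$.

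Later ridges vanish near earlier iterates. So the final system reproduces the whole run, including the first iterate outside $\Omega$ if there is one. From now on $F$ is the final function. It satisfies $F(0)=0$ and $\nabla F(0)=0$, so Lemma 1 gives
$$\tfrac14\|w\|^2\le F(w)\le\|w\|^2 . \tag{3}$$

Suppose that $T<N$ and $w^0,\dots,w^T\in\Omega$. By construction,
$$|D_i(w^k)|\ge\gamma\min\{d_i(k),\rho_i\}\qquad(k\le T,\ i<n). \tag{4}$$
Call step $k<T$ *$i$-long* if $|w^{k+1}-w^k|_i\ge\zeta$. Our first observation is that the slow coordinates can move only when the fast ones are almost in equilibrium.

**LEMMA 4.** *If $1\le i<n$ and step $k$ is $(i+1)$-long, then $|D_i(w^k)|\le2\rho_{i-1}$.*

*Proof.* With $a=|\alpha_k|/S$, (1) gives $|w_j^{k+1}-w_j^k|=a\sigma_j^2|\partial_jF(w^k)|$ for all $j$. For some $j>i$ it follows that $\zeta\le2a\sigma_j^2W_j$. Also $a\sigma_i^2|\partial_iF(w^k)|\le2W_i$. By (2), $|\partial_iF(w^k)|\le\zeta$. Now apply Lemma 1. ∎

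Next we show that each new position of the slow coordinates forces $K$ separate corrections of the next faster one.

**LEMMA 5.** *Let $0\le i<n$ and $d_{i+1}(k)\ge2\rho_i$. If $k'$ is the first $(i+1)$-long step with $k'\ge k$, then $k'-k+1\ge K^i$.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. For $k\le l\le k'$ we have $|w^l-w^k|_{i+1}\le N\zeta\le\rho_i$. Hence
$$|w^l-w^j|_i\ge\rho_i\qquad(-1\le j<k\le l\le k'). \tag{5}$$

Let $\mu_l=\min_{k\le j\le l}|D_i(w^j)|$. We construct $k=k_0<k_1<\dots<k_K\le k'$ such that
$$d_i(k_s)\ge\theta^s\rho_i,\qquad \mu_{k_s}\ge\gamma\theta^s\rho_i . \tag{6}$$
For $s=0$ this follows from (4) and (5). Assume (6) for some $s<K$. By Lemma 4,
$$\mu_{k'}\le2\theta^K\rho_i\le\tfrac12\gamma\theta^s\rho_i .$$
So there is $l\in(k_s,k']$ with
$$\mu_{l-1}-\mu_l\ge\frac{\gamma\theta^s\rho_i}{2N}\ge2\theta^{s+1}\rho_i .$$
Then $\mu_l=|D_i(w^l)|$, and Lemma 1 gives $|w^l-w^j|_i\ge\theta^{s+1}\rho_i$ for $k\le j<l$. Together with (5) and (4), this proves (6) for $k_{s+1}=l$.

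For $s<K$, (6) gives $d_i(k_s)\ge2\rho_{i-1}$ and $|w^{k_{s+1}}-w^{k_s}|_i\ge\rho_{i-1}\ge N\zeta$. So some step in $[k_s,k_{s+1})$ is $i$-long, and the induction hypothesis yields $k_{s+1}-k_s\ge K^{i-1}$. Sum over $s$. ∎

**THEOREM 1.** *Let $n,K\ge2$ be integers, let $B\ge1$, and fix one of the two senses of stability. For every rule there are a weighted inconsistent system of $O(nK^{n-1})$ linear inequalities in $\mathbb R^n$, with unique least squares solution $x^*=0$, and a unit vector $x^0$, with the following property. If $T<K^{n-1}$ and $x^0,\dots,x^T$ is $B$-stable, then $\|x^T-x^*\|>\frac12$. The condition number satisfies*
$$\log\kappa=O\big(n(\log B+n^2K\log K)\big)\quad\text{for stability in value,}$$
$$\log\kappa=O\big(3^n(\log B+n^2K\log K)\big)\quad\text{for stability in norm,}$$
*with absolute constants.*

*Proof.* Put $\Gamma=4B/\zeta$, so that $\log\Gamma=O(\log B+n^2K\log K)$. For stability in value take $\sigma_i=\Gamma^{n-i}$ and $W_i=2B$. For stability in norm take $\sigma_i=\Gamma^2\sigma_{i+1}^3$ and $W_i=B\sigma_i$. In both cases (2) holds and a $B$-stable run stays in $\Omega$; in the first case this follows from (3). Also (3) gives $\kappa\le2S\le4n\sigma_1^2$, and hence the stated bounds.

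Since $d_n(0)=1\ge2\rho_{n-1}$, Lemma 5 with $i=n-1$ shows that an $n$-long step $k'$ would satisfy $k'+1\ge N>T$. So no step before $T$ is $n$-long, and $|x_n^T-1|\le N\zeta<\frac12$. ∎

**COROLLARY 1.** (i) *A rule whose runs are always $2^{n^2}$-stable in value, in particular one that never increases $f$, needs at least $2^{n-1}$ steps to halve the error on some system with $\log\kappa=O(n^3)$.*

(ii) *Fix $n\ge2$, $B$ and one sense of stability. There is $c>0$ such that, for all large $\bar\kappa$, every rule whose runs are always $B$-stable needs at least $c(\log\bar\kappa/\log\log\bar\kappa)^{n-1}$ steps to halve the error on some system with $\kappa\le\bar\kappa$.*

*Proof.* Take $K=2$ in (i). In (ii) let $K$ be the integer part of a small multiple of $\log\bar\kappa/\log\log\bar\kappa$. ∎

The ridges vanish on neighborhoods of earlier iterates. So these results remain true if the rule also receives the germ of $f$ at each iterate, including the Hessian where it exists.

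## 5. THE CASE OF RULES WITHOUT STABILITY

An unstable rule may move a slow coordinate at once and repair the fast ones later. We defeat this with two blocks of inequalities, for which the slow coordinates do not move at all while a faster one is too large.

Let $n$ be large, and let $m$ be the largest integer with $m2^{m+1}+6\le n$. We reset the parameters:
$$K=2^m,\quad N=(K/4)^m,\quad \varepsilon=2^{-K^2},\quad \rho_m=\varepsilon,\quad\rho_{i-1}=\rho_i^6,\quad\zeta=\rho_0 .$$
Thus $N=n^{(1-o(1))\log_2n}$. We use without comment that every fixed power of $N^K$ is $o(1/\varepsilon)$. From now on $|\cdot|$ is the maximum norm. The *log distance* between positive numbers $a,b$ is $|\log(a/b)|$.

Write points of $\mathbb R^n$ as $(x,s)$ with $s\in\mathbb R$. Split the coordinates of $x$ into groups $1,\dots,m$ of size $2K$ and a group $m+1$ of size at least 5. Put $w=\Sigma x$, where $\Sigma$ multiplies group $i$ by $\zeta^{-2(m+1-i)}$. We write $w_{(i)}$ for group $i$, and $w_{(>i)}$ and $w_{(\ge i)}$ for the corresponding unions of groups.

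Define a convex function $\chi$ on $[0,\infty)$ by
$$\chi(0)=0,\qquad \chi'(t)=\min\{2,\max\{1,1+\varepsilon\log t\}\},$$
and let $L_\tau$ be its tangent at $\tau$. Fix a *stage* $i\le m$ and put $\rho=\rho_i$. A *roof* with center $\tau\in[2,e^{1/\varepsilon}/2]$ and slope $c\in[\rho^5,2\rho^5]^{2K}$ is a maximum $R(t,y)$ of finitely many functions
$$\pi\left[L_\tau(t)+\langle c,y\rangle+\rho^4\tau\right]+\sum_j\pi_j\chi(|y_j|)+h, \tag{7}$$
where $\pi\ge2^{-K}$, $\pi_j\ge0$, $\pi+\sum_j\pi_j=1$ and $0\le h\le2\rho^4\tau$. Put $M=\max\{t,|y|\}$.

**LEMMA 6.** *If $t\ge0$ and $R(t,y)\ge\chi(M)$, then*
$$|t-\tau|<\rho\tau/2,\qquad M\le t+\rho^3\tau\le2t,\qquad R(t,y)\le\chi(M)+8\rho^4\tau .$$

*Proof.* Put $Q=\max\{M,\tau\}$ and $G=\chi(t)-L_\tau(t)\ge0$. From (7) and $\chi'\ge1$,
$$R(t,y)\le\chi(M)-2^{-K}(M-t+G)+4\rho^4Q .$$
Hence $M-t+G\le2^{K+2}\rho^4Q$, and so $Q\le2\max\{t,\tau\}$.

On $[\tau/2,2\tau]$ we have $\chi''\ge\varepsilon/(2\tau)$. If $|t-\tau|\ge\rho\tau/2$, convexity then gives
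$$G\ge\varepsilon\rho|t-\tau|/8\ge\varepsilon\rho^2\max\{t,\tau\}/32\ge\rho^3Q/64,$$
a contradiction. Thus $|t-\tau|<\rho\tau/2$ and $Q\le2\tau$, and the other assertions follow. ∎

Let $\Phi_i$ be the maximum of $\chi(M)$ and finitely many roofs of stage $i$. It is convex, nondecreasing in $t$, and 3-Lipschitz for the maximum norm. By Lemma 6, for $t\ge0$,
$$M\le\Phi_i\le3M,\qquad\text{and}\qquad \Phi_i(t,y)=\chi(|y|)\ \text{ if }|y|>2t. \tag{8}$$
Define convex, $3^m$-Lipschitz functions by
$$A_{m+1}(w)=|w_{(m+1)}|,\qquad A_i(w)=\Phi_i\big(A_{i+1}(w),w_{(i)}\big).$$
By the chain rule, a subgradient of $A_i$ has components $\xi$ on group $i$ and $\xi_0g'$ on the higher groups, where $(\xi_0,\xi)\in\partial\Phi_i$ and $g'\in\partial A_{i+1}$. Finally put
$$\omega=\zeta^{2m+1},\qquad\psi(x)=\omega A_1(\Sigma x),\qquad C_\pm=\{(x,s):\pm s\ge\psi(x)\},$$
and give each set the weight $\frac12$. We will replace these convex sets by polyhedra at the end.

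The projections of $(x,0)$ are $(u,\pm\psi(u))$, where $u$ minimizes $\|u-x\|^2+\psi(u)^2$. So $P(x,0)=(u,0)$, and iterates that start in the plane $s=0$ stay there. With $p=\Sigma u$, the optimality condition reads
$$w-p=\omega^2A_1(p)\,\Sigma^2g,\qquad g\in\partial A_1(p). \tag{9}$$

**LEMMA 7.** *For every $i$, both $|w_{(\ge i)}-p_{(\ge i)}|$ and $|A_i(w)-A_i(p)|$ are at most $\zeta A_i(w)$.*

*Proof.* Both vanish if $g_{(\ge i)}=0$. Otherwise (8) gives $|p_{(j)}|\le2A_{j+1}(p)$ for every $j<i$, so $A_1(p)\le6^mA_i(p)$. By (9), the two quantities are at most $18^m\zeta^2A_i(p)$ and $54^m\zeta^2A_i(p)$ respectively. The lemma follows. ∎

Now fix a rule with $|\alpha_k|\le2^{2^n}$. Start with no roofs. Let five coordinates of $x^0$ in group $m+1$ be $2,3,4,5,6$, and let all others be zero. We run the construction below at times $k<N$, as long as the coordinate with value 2 has not changed.

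Since $0\in C_+\cap C_-$, we have $\|x^{k+1}\|\le(1+|\alpha_k|)\|x^k\|$. Both $N2^n$ and $m\log(1/\zeta)$ are $o(1/\varepsilon)$. So all values $A_i(w^k)$ lie in the range allowed for centers.

At time $k$ treat the stages in the order $i=m,\dots,1$. At stage $i$ put $t^k=A_{i+1}(w^k)$ and $y^k=w^k_{(i)}$. Call $t^k$ *new* if its log distance from every earlier $t^l$ is at least $2\rho$. Each stage has at most one *open* roof, which is handled as follows.

(a) If a roof with center $\tau$ is open and $|w^k_{(>i)}-w^{k-1}_{(>i)}|\ge\zeta\tau$, declare it *closed by a jump*.

(b) If $t^k$ is new, add the open roof $R=L_\tau(t)+\langle c,y\rangle+\rho^4\tau$ with $\tau=t^k$. Set $U=\varnothing$ and $\gamma=\Delta=\rho^4\tau$. Choose the slope so that
$$|\log(c_j/c_{j'})-\log(z/z')|\ge2\varepsilon\qquad(j\ne j';\ z,z'\in\mathcal Z), \tag{10}$$
where $\mathcal Z$ consists of 1 and all nonzero numbers $|y_j^l|$ with $l\le k$. The $c_j$ can be chosen successively: $\log c_j$ ranges over an interval of length $\log2$, and the excluded set has measure at most $8K(2KN+1)^2\varepsilon$.

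(c) If a roof $R$ is open, put
$$\delta=\frac{\Delta}{2N},\qquad E_j=\Phi_i-\tfrac12\left[R+\chi(|y_j|)\right]\ge0 .$$
If $E_j(t^k,y^k)>\gamma-\delta$ for every $j\notin U$, replace $\gamma$ by $\gamma-\delta$. Otherwise take $j\notin U$ for which this fails, and make a *cut*: replace $R$ by
$$\max\left\{R,\ \tfrac12\left[R+\chi(|y_j|)\right]+h\right\},\qquad \gamma-\tfrac23\delta\le h\le\gamma-\tfrac13\delta. \tag{11}$$
Then add $j$ to $U$ and set $\gamma=\Delta=\delta/6$. The added term exceeds the old value of $\Phi_i(t^k,y^k)$ by at least $\delta/3$. So we may choose $h$ so that the new value differs by at least $\delta/(6K)$ from the values at this roof's earlier cuts. After $K$ cuts, declare the roof *closed by cuts*.

Closed roofs remain in $\Phi_i$ and are never changed. After treating all stages, answer the rule with the current sets, and let $p^k$ be the point in (9).

The updates preserve the form (7), with $\pi_j=0$ for $j\notin U$. They also keep $\gamma\ge\Delta/2$ and $\Delta\ge(12N)^{-K}\rho^4\tau$, so $\gamma$ and $\delta/(6K)$ are at least $\rho^5\tau$. While a roof is open,
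$$|t^k-\tau|\le3^mN\zeta\tau\le\rho^5\tau . \tag{12}$$
Therefore a new value occurs only after the preceding roof has been closed. The intervals $|t-\tau|<\rho\tau/2$ of different roofs of one stage are disjoint.

**LEMMA 8.** (i) *At every point $(t^l,y^l)$ treated in (c) for the open roof, $E_j\ge\gamma$ for all $j\notin U$.*

(ii) *No change at time $k$ alters any $A_i$ at $w^l$ or $p^l$ for $l<k$. Hence all earlier projections are unchanged.*

*Proof.* We use induction over the changes. Assertion (i) is preserved when there is no cut. At a cut, the added term in (11) is at most $\Phi_i-\delta/3$ at the earlier points treated for this roof. There $\Phi_i$ is unchanged and the new $E_j$ are at least $\delta/6$. At the current point the new roof equals the new $\Phi_i$ and exceeds every $\chi(|y_j|)$ by at least $\delta/3$. This proves (i).

For (ii), suppose first that time $l$ precedes the opening of the roof. By Lemma 7, both $A_{i+1}(w^l)$ and $A_{i+1}(p^l)$ are at distance at least $\rho\tau/2$ from $\tau$. So Lemma 6 shows that the roof is inactive at both points.

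Otherwise (12) holds at time $l$, and we have just seen that the value at $w^l$ is unchanged. If $|y^l|>3\tau$, Lemma 7 and (8) show that the roof is inactive at $p^l$. If $|y^l|\le3\tau$, passing from $w^l$ to $p^l$ moves the argument of $\Phi_i$ by at most $9\zeta\tau$. This cannot remove the margin $\delta/3\ge\rho^5\tau$.

Finally, $\psi$ only increases, and it keeps its value at each earlier minimizer $u$. So these remain minimizers. ∎

Suppose that the construction runs at times $0,\dots,T$, where $T<N$. Let $J_i$ be the number of these times at which $t^k$ is new at stage $i$. Define $J_0$ in the same way, using $t^k=A_1(w^k)$ and $\rho=\rho_0$.

**LEMMA 9.** *If $1\le i\le m$ and $J_i\ge4$, then $J_{i-1}\ge KJ_i/4$.*

*Proof.* Every value $A_i(w^k)$ is within log distance $2N\rho^6$ of one that is new at stage $i-1$. So it suffices to find $KJ_i/4$ such values at mutual log distance at least $\rho^5/4$. Discard the last two roofs of stage $i$. At least $J_i/4$ of the others were closed in the same way. We obtain $K$ values from each of them.

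*Roofs closed by cuts.* The values at the $K$ cuts differ by at least $\rho^5\tau$. By Lemma 6 and (12) they lie within $3\rho^3\tau$ of $\chi(\tau)$. Different centers satisfy $|\chi(\tau)-\chi(\tau')|\ge\rho\max\{\tau,\tau'\}$. So all these values are separated as required.

*Roofs closed by a jump.* Let the jump be the step from $k$ to $k+1$, and put
$$e=|w^{k+1}_{(>i)}-w^k_{(>i)}|\ge\zeta\tau,\qquad (t',y')=\big(A_{i+1}(p^k),p^k_{(i)}\big).$$
Since $e>0$, some term of $\Phi_i$ that depends on $t$ is active at $(t',y')$. By (12) and Lemmas 6 and 7, $|t'-\tau|\le2\rho^5\tau$, $|y'|\le2\tau$ and $|y^k|\le3\tau$.

At $(t',y')$ the initial piece of the open roof exceeds $\chi(t')$, and all other roofs are inactive. So the open roof is active. By Lemmas 7 and 8, $E_j(t',y')>0$ for $j\notin U$, so $\chi(|y_j|)$ is inactive for these $j$.

The subgradient of $\Phi_i$ that enters (9) therefore has $\xi_0=\pi\chi'(\tau)$ and $\xi_j=\pi c_j$ for $j\notin U$, with a common $\pi>0$. Hence, for some real $Z$,
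$$y_j^{k+1}=y_j^k+Zc_j\quad(j\notin U),\qquad e\le2\cdot3^m\zeta^4|Z| .$$
As $c_j\ge\zeta$, we get $|Z|c_j\ge e/\zeta^2\ge\tau/\zeta$. So the numbers $z_j=|y_j^{k+1}|$, $j\notin U$, satisfy
$$\left|\log\frac{z_j}{|Z|c_j}\right|\le4\zeta,\qquad t^{k+1}\le2\tau+3^me\le z_j/3 . \tag{13}$$

There are at least $K+1$ indices outside $U$. By (10) and (13), the $z_j$ are at mutual log distance at least $\varepsilon$, and at most one of them is within log distance $\varepsilon/2$ of the set $\mathcal Z$ used to open this roof. Keep $K$ of the others. Since $\mathcal Z$ contains the numbers kept for earlier roofs, all kept numbers are at mutual log distance at least $\varepsilon/2$.

It remains to show that each kept number gives a value of $A_i$. Two more roofs are opened later, so there is a first step $l\ge k+1$ that changes $y_j$ or $w_{(>i)}$. By (13), Lemma 7 and (8), $\Phi_i$ equals $\chi(|y|)$ near its argument at $p^l$. So step $l$ leaves $w_{(>i)}$ fixed and changes $y_j$. This requires the $j$th coordinate of $p^l_{(i)}$ to have the largest absolute value. Therefore
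$$(1-4\zeta)|y^l|\le z_j\le|y^l|,\qquad A_i(w^l)=\chi(|y^l|).$$
The function $\chi$ is convex and vanishes at 0, so it does not decrease log distances. These values of $A_i$ are thus at mutual log distance at least $\varepsilon/4$. ∎

**THEOREM 2.** *For all large $n$ there is $N=n^{(1-o(1))\log_2n}$ with the following property. For every rule with $|\alpha_k|\le2^{2^n}$ there are two polyhedra in $\mathbb R^n$, each given by at most $N+2n$ inequalities and with intersection $\{0\}$, and a point $x^0\ne0$, such that, with equal weights,*
$$\log\kappa=O(n^5)\qquad\text{and}\qquad\|x^k\|\ge\tfrac15\|x^0\|\quad(0\le k\le N).$$

*Proof.* By (9) and Lemma 7, a coordinate of group $m+1$ can change at step $l$ only if its absolute value is at least $(1-2\zeta)A_{m+1}(w^l)$. Suppose that the coordinate with value 2 first changes at step $T<N$. Then those with values $3,4,5,6$ have changed earlier. At their first changes, $A_{m+1}$ was close to $3,4,5,6$ respectively. Hence $J_m\ge4$, and Lemma 9 gives
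$$J_0\ge4(K/4)^m=4N>T+1,$$
which is impossible. So $\|x^k\|\ge2\ge\|x^0\|/5$ for all $k\le N$.

Now replace $\psi$ by the maximum $\hat\psi$ of $\omega|\Sigma x|$ and of the $N$ supporting affine functions given by the subgradients in (9). Then $0\le\hat\psi\le\psi$, and each optimality condition (9) still holds. So the resulting polyhedra produce the same run. Their intersection is $\{0\}$.

The function $\hat\psi$ is 1-Lipschitz and is at least $\omega|x|$. So the distance from $(x,s)$ to one of the two polyhedra is at least $(\omega|x|+|s|)/\sqrt2$. This gives $\kappa\le4n/\omega^2$, and $\log\kappa=O(m6^mK^2)=O(n^5)$. ∎

Iteration (1) is gradient descent on $f/2$, which is convex and has a 1-Lipschitz gradient. Theorem 2 therefore has a consequence for general convex minimization.

**COROLLARY 2.** *Consider deterministic step size rules for gradient descent that use only function values and gradients at the iterates, with steps of absolute value at most $2^{2^n}$. No such rule reaches $\varphi(x^k)-\varphi(x^*)\le\eta\|x^0-x^*\|^2$ in a number of steps polynomial in $n$ and $\log(1/\eta)$ for all convex $\varphi$ on $\mathbb R^n$ with a 1-Lipschitz gradient and a minimizer $x^*$. This holds even if the rule is given $\eta$ and $x^*$.*

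*Proof.* Put $\bar\kappa=4n/\omega^2$ and $\eta=1/(100\bar\kappa)$, and apply Theorem 2 with $\varphi=f/2$. Then $\log(1/\eta)=O(n^5)$, while $\varphi(x^k)\ge2\eta\|x^0\|^2$ for all $k\le N$. ∎

Our proofs do not cover randomized rules or rules with a line search, and they do not exclude a bound polynomial in the number of inequalities. We also leave open whether the stability hypothesis can be removed when every $C_i$ is a single half space.

## REFERENCES

1. J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule, *J. ACM* 72(2) (2025).
2. J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8:141–148 (1988).
3. Y. Censor and T. Elfving, New methods for linear inequalities, *Linear Algebra Appl.* 42:199–211 (1982).
4. G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, *La Ricerca Scientifica*, Ser. II, 9:326–333 (1938).
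5. A. R. De Pierro and A. N. Iusem, A simultaneous projections method for linear inequalities, *Linear Algebra Appl.* 64:243–253 (1985).
6. J.-L. Goffin, On the non-polynomiality of the relaxation method for systems of linear inequalities, *Math. Programming* 22:93–103 (1982).
7. C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31:1–14 (2015).
8. Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100 (2026).
9. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, Big-step-little-step: Efficient gradient methods for objectives with multiple scales, in *Proceedings of the 35th Conference on Learning Theory*, 2022.
10. J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418 (2026).
11. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
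12. G. Pierra, Decomposition through formalization in a product space, *Math. Programming* 28:96–115 (1984).
13. J. Telgen, On relaxation methods for systems of linear inequalities, *European J. Oper. Res.* 9:184–189 (1982).
14. Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152 (2026).
15. Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130 (2026).
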